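# How Far Can the Inverse Lipschitz Constant of a Decoder Be Raised? Sharp Exponents for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse Lipschitz constraint on the decoder of a variational autoencoder keeps the posterior away from the prior in Fisher divergence, with a guarantee that grows with the constant $L$. The constraint also limits what the model can fit. We determine, up to a factor depending only on the latent dimension $l$, the largest $L$ at which Gaussian data can be fitted with vanishing error. If the signal has principal standard deviations $a_1\ge\dots\ge a_l$, a Brenier map stops at $a_l$, while volume bounds allow their geometric mean. The answer is a weighted geometric mean $\Lambda$ in which the thin directions count twice. In the plane, $\Lambda=a_1^{1/3}a_2^{2/3}$. No decoder exceeds $2\Lambda$, and smooth spiral decoders reach $c\,l^{-5/2}\Lambda$. We also find the trade-off between $L$ and a positive fitting error. These results rest on matching bounds for the least Lipschitz constant of a map that carries an anisotropic Gaussian to the standard one.

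## 1 Introduction

### 1.1 Background and Organization

A variational autoencoder (VAE) suffers from posterior collapse when its posterior is nearly equal to its prior. Kinoshita et al. (2023) proposed to control this by requiring the decoder to satisfy $\|f(z)-f(z')\|\ge L\|z-z'\|$. They proved a lower bound proportional to $L^2$ on the Fisher divergence between prior and posterior. They enforced the constraint with Brenier maps, here gradients of strongly convex functions.

They also pointed out that raising $L$ shrinks the model, but did not quantify the loss. Their guarantee can be strengthened without harming the fit only up to the largest $L$ at which the data can still be generated. We ask what this value is, and whether Brenier maps reach it.

We study these questions for the data of probabilistic PCA (Tipping and Bishop, 1999), a standard test case for posterior collapse (Lucas et al., 2019). The prior and the data are both Gaussian, yet linear decoders turn out to be far from optimal.

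### 1.2 Contributions

- We prove that no decoder, of any architecture, fits the data with vanishing error when $L>2\Lambda$. The constant 2 does not depend on any dimension.
- We construct smooth decoders that fit the data with $L=c\,l^{-5/2}\Lambda$. In each fixed dimension $l\ge2$, this improves on every Brenier map by a power of the condition number.
- When the noise does not exceed the weakest signal direction, we find the order of the optimal $L$ at every error level $\varepsilon\le1/e$. It moves from the geometric mean to $\Lambda$ as $\varepsilon\to0$.

### 1.3 Related Works

Wang et al. (2021) introduced Brenier decoders to make latent variables identifiable, and Kinoshita et al. (2023) added the quantitative constraint studied here. Kinoshita and Toyoizumi (2024) control both Lipschitz constants, again with convex potentials. Song et al. (2025) replace the global constraint by a local one. These works do not determine the largest admissible constant.

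The closest impossibility results are those of Verine et al. (2022). They bound the total variation error of a normalizing flow with a Lipschitz inverse by comparing the masses of sets and their images. For our data, their bounds exclude only values of $L$ above the geometric mean, which can exceed $\Lambda$ by an unbounded factor. Iske and Schönlieb (2026) obtain universality by dropping uniform Lipschitz bounds.

Caffarelli's (2000) contraction theorem and its successors (Neeman, 2022; Fathi et al., 2023) construct Lipschitz maps by optimal transport or heat flow. Between Gaussians, those maps are linear. Obstructions to Lipschitz transport have been derived from spectra (Milman, 2018; Aryan, 2026) and, on curved spaces, from tails (Dudarov and Mikulincer, 2026). We know of no earlier determination of the optimal order from an anisotropic Gaussian to the standard one.

Folding a long, thin set into a round one is an old idea in analog coding (Shannon, 1949; Vaishampayan and Costa, 2003) and in geometry (Guth, 2007). We also use Rosenblatt's (1952) triangular map, the tiling of space by Gram–Schmidt boxes (Babai, 1986), and the transform of Box and Muller (1958). What is new is the extra cost that Gaussian tails impose on thin directions, and a folding that attains this cost while preserving the measure exactly.

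**Organization.** Section 2 recalls the model and Section 3 states the results. Section 4 constructs the decoder, and Section 5 gives examples. The proofs are in Appendix A.

**Notation.** We write $\gamma_l=N(0,I_l)$, and $\varphi,\Phi$ for the density and distribution function of $\gamma_1$. The image of a measure $\mu$ under $g$ is $g_\#\mu$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants unless stated otherwise. An *embedding* is a smooth injective map with invertible differential.

## 2 Preliminaries

### 2.1 Variational Autoencoders

We consider the model
$$z\sim p(z)=\gamma_l,\qquad x\mid z\sim N(f(z),\sigma^2I_t),$$
where $t\ge l$, the decoder $f:\mathbb R^l\to\mathbb R^t$ is a Borel map, and $\sigma\ge0$ is fixed. The law of $x$ is denoted by $P_f$. The case $\sigma=0$ includes normalizing flows.

### 2.2 Posterior Collapse

**Definition 2.1.** A map $f$ is *$L$-inverse Lipschitz* if $\|f(z)-f(z')\|\ge L\|z-z'\|$ for all $z,z'$. It is *$L$-strongly monotone* if $\langle f(z)-f(z'),z-z'\rangle\ge L\|z-z'\|^2$ for all $z,z'$.

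The second property implies the first, and gradients of $L$-strongly convex functions have both. For $t=l$ and $\sigma>0$, Theorem 3.4 of Kinoshita et al. (2023) reads
$$\mathbb E_{z\sim\gamma_l}\|\nabla\log p(z\mid x)-\nabla\log p(z)\|^2\ \ge\ \frac{L^2}{\sigma^4}\,\mathbb E_{z\sim\gamma_l}\|x-f(z)\|^2. \tag{1}$$
Its proof needs only that the singular values of $Df$ are at least $L$. It therefore applies to every $C^1$ decoder that is $L$-inverse Lipschitz.

## 3 Theoretical Analysis

### 3.1 Assumptions and Problem Setting

#### 3.1.1 Generative Model

**Assumption 3.1.** The data distribution is $P^*=N(0,\Sigma+\sigma^2I_t)$, where $\Sigma$ has rank $l$ and nonzero eigenvalues $a_1^2\ge\dots\ge a_l^2$.

The model is then well specified. At a perfect fit, the expectation on the right of (1) equals $\|x\|^2+\operatorname{tr}\Sigma$ for every decoder. Only the factor $L^2$ can be improved.

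#### 3.1.2 Criterion

**Definition 3.2.** Let $L^*(\varepsilon)$ be the supremum of all $L$ for which some $L$-inverse Lipschitz decoder satisfies $\mathrm{TV}(P_f,P^*)\le\varepsilon$. Let $L^*=\lim_{\varepsilon\downarrow0}L^*(\varepsilon)$.

**Definition 3.3.** For $s\in[1,\infty]$, put
$$\psi_s(a)=a\cdot\min\{1,\max\{a,1/s\}\}.$$
Let $\Lambda_s>0$ be the unique solution of $\prod_{j\le l}\psi_s(a_j/\Lambda_s)=1$, and let $\Lambda=\Lambda_\infty$.

We have $a_l\le\Lambda\le\Lambda_s\le\Lambda_1=(a_1\cdots a_l)^{1/l}$. Since $\psi_\infty(a)=\min\{a,a^2\}$,
$$\Lambda=\min_{0\le k\le l}\big(a_1\cdots a_k\;a_{k+1}^2\cdots a_l^2\big)^{1/(2l-k)}.$$

### 3.2 Theoretical Guarantee

We first record what a Brenier map can achieve.

**Proposition 3.4.** *Under Assumption 3.1 with $t=l$, the infimum of $\mathrm{TV}(P_f,P^*)$ over $L$-strongly monotone decoders is zero if and only if $L\le a_l$. If $\sigma\le a_l$, even an error of at most $1/e$ requires $L\le4a_l$.*

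See Appendix A.1 for the proof. For general decoders, the main step is a theorem about their inverses.

**Theorem 3.5.** *Let $\Sigma$ be a $t\times t$ covariance matrix of rank at least $l$, and define $\Lambda$ from its $l$ largest eigenvalues.*

*(a) Every Lipschitz map $g:\mathbb R^t\to\mathbb R^l$ with $g_\#N(0,\Sigma)=\gamma_l$ has $\mathrm{Lip}(g)\ge1/(2\Lambda)$.*

*(b) There is a smooth such map with $\mathrm{Lip}(g)\le C\,l^{5/2}/\Lambda$. If $t=l$, it can be taken to be an embedding.*

See Appendices A.2 and A.3 for the proof. For $t=l$, the optimal transport map $\Sigma^{-1/2}$ has Lipschitz constant $1/a_l$.

The intuition for (a) is as follows. Suppose that $g$ is 1-Lipschitz, and write its input as $(a_j\xi_j)_j$ with $\xi$ standard Gaussian. Consider the inputs sent to a large radius $R$. Moving $\xi_j$ toward zero raises the input log-density at rate $|\xi_j|$, and raises the output log-density at rate at most $a_jR$. Since the masses must match, most of these inputs have $|\xi_j|\lesssim a_jR$. A direction with $a_j<1$ thus supplies a width of only $a_j^2R$.

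Our main result on decoders follows.

**Theorem 3.6.** *Under Assumption 3.1, for every $\sigma\ge0$,*
$$c\,l^{-5/2}\Lambda\le L^*\le2\Lambda.$$
*The lower bound is achieved by $C^\infty$ decoders, which are diffeomorphisms of $\mathbb R^l$ when $t=l$.*

See Appendix A.5 for the proof.

**Positive error.** The obstruction comes from the tails, so it weakens when some mass may be misplaced. The next theorem gives the rate.

**Theorem 3.7.** *Under Assumption 3.1, let $0<\varepsilon\le1/e$ and $s=\sqrt{\log(1/\varepsilon)}$. Then*
$$L^*(\varepsilon)\ge c\,l^{-5/2}\Lambda_s,$$
*with decoders as regular as in Theorem 3.6. If $\sigma\le a_l$, then also $L^*(\varepsilon)\le C_t\Lambda_s$, where $C_t$ depends only on $t$.*

See Appendix A.4 for the proof.

**Two Brenier maps.** For $l<t$, Kinoshita et al. use $f(z)=f^{(2)}(f^{(1)}(z),0)$, where $f^{(i)}$ is the gradient of an $L_i$-strongly convex function. This architecture is limited by the first $l$ coordinates of the data alone.

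**Corollary 3.8.** *Under Assumption 3.1, let $\Sigma'$ be the leading $l\times l$ block of $\Sigma$. Suppose that decoders of this form, with fixed $L_1,L_2>0$, fit $P^*$ with vanishing error. Then $\Sigma'$ is invertible and $L_1L_2\le2\Lambda(\Sigma')$.*

See Appendix A.5 for the proof.

### 3.3 Discussion

For $t=l$, giving up Brenier maps raises the admissible factor $L^2$ in (1) from $a_l^2$ to the order of $\Lambda^2$. No change of architecture can take it past $4\Lambda^2$.

This gain concerns the Fisher divergence. The KL divergence between posterior and prior is invariant under injective changes of the latent variable, so it is the same for all injective decoders that fit $P^*$ exactly. The right side of (1) can thus vary by an unbounded factor among models whose latent variables carry the same information.

The dependence of our bounds on $\Sigma$ and $\varepsilon$ is sharp in each fixed dimension. We do not know whether the factor $l^{5/2}$ can be removed. Corollary 3.8 is only a necessary condition.

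## 4 Implementation

We construct the inverse of the decoder. For $l=1$ a linear map suffices, so let $l\ge2$. Fix $s\in[1,\infty]$ and rescale so that $\Lambda_s=1$, which gives $a_1\ge1\ge a_l$. Put
$$A=\operatorname{diag}(a_1,\dots,a_l),\quad \kappa=6l,\quad m_k=\max\{a_k,1\},\quad \delta_k=\kappa^{-2}\psi_s(\min\{a_k,1\}).$$
Then $\kappa^2m_k\delta_k=\psi_s(a_k)$ and $m_l=\kappa^2\delta_1=1$. Hence the numbers
$$w_k=4\kappa^2m_k\delta_{k+1}\qquad(1\le k\le l-1)$$
are non-increasing and have product $4^{l-1}$.

### 4.1 Lattice Bases

For an ordered basis $(n_k)$, let $n_k^*$ be the component of $n_k$ orthogonal to $n_1,\dots,n_{k-1}$.

**Lemma 4.1.** *Let $w_1,\dots,w_d>0$ have product at least $4^{d-1}$. Suppose that all terms that are at least 2 precede all terms below 2. Then $\mathbb Z^d$ has a basis with $\|n_k^*\|\le w_k$ for every $k$.*

We fix such a basis of $\mathbb Z^{l-1}$ for the weights above.

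### 4.2 The Spiral Decoder

Let $y(\tau)=\kappa\sinh\tau$ and $r(\tau)=\kappa\cosh\tau$. If $\tau$ has density $q(\tau)=r(\tau)\varphi(y(\tau))$, then $y(\tau)$ is standard normal. With independent uniform variables $U_j$ on $(0,1)$, set
$$q_k(\tau)=\mathbb E\,q\Big(\tau+\sum_{j=k+1}^l\delta_jU_j\Big),$$
and let $Q_k$ be the distribution function of $q_k$. Finally, let $T(y)=\sqrt{-2\log(1-\Phi(y))}$.

**Definition 4.2 (spiral map).** For $\xi\in\mathbb R^l$, define $G(\xi)=z$ in three steps.

1. Define $\tau_1,\dots,\tau_l$ by $Q_1(\tau_1)=\Phi(\xi_1)$ and
$$Q_k(\tau_k)=(1-\Phi(\xi_k))\,Q_k(\tau_{k-1})+\Phi(\xi_k)\,Q_k(\tau_{k-1}+\delta_k). \tag{2}$$
2. Define the vector of angles
$$\alpha=\sum_{k=1}^{l-1}\frac{\tau_k}{\delta_{k+1}}\,n_k^*\pmod{\mathbb Z^{l-1}}.$$
3. Starting from $y_1=y(\tau_l)$, set
$$(z_k,y_{k+1})=T(y_k)\,(\cos2\pi\alpha_k,\ \sin2\pi\alpha_k)\quad(1\le k<l),\qquad z_l=y_l.$$

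**Proposition 4.3.** *The map $G$ is an embedding and $G_\#\gamma_l=\gamma_l$. Whenever $|\xi_1|\le6ls$,*
$$\|DG(\xi)v\|\le C\,l^{5/2}\|Av\|\qquad\text{for all }v\in\mathbb R^l.$$

For $s=\infty$, the decoder $AG^{-1}$ fits the data exactly, but it is defined only on an open set of full measure. The next lemma produces decoders on all of $\mathbb R^l$.

**Lemma 4.4.** *Let $g:\mathbb R^l\to\mathbb R^l$ be an embedding, and let $E$ be a closed solid ellipsoid centered at 0. If $\|Dg\|\le K$ on $3E$, then some $K$-Lipschitz $C^\infty$ diffeomorphism of $\mathbb R^l$ agrees with $g$ on $E$.*

See Appendices A.3 and A.4 for the proofs.

### 4.3 Discussion

The spiral map uses only one-dimensional quantile functions, one linear map and polar coordinates. Its inverse stretches some small sets greatly, and we make no claim that such a decoder is easy to train.

## 5 Examples

### 5.1 The Plane

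Let $l=t=2$ and $\sigma\le a_2$. The lines on which $\xi_2$ is constant are sent to spirals, and $\xi_2$ moves a point radially between two successive turns. Theorem 3.7 gives
$$L^*(\varepsilon)\asymp\max\Big\{a_1^{1/3}a_2^{2/3},\ \frac{\sqrt{a_1a_2}}{(\log(1/\varepsilon))^{1/4}}\Big\}.$$
For $C a_1^{1/3}a_2^{2/3}\le L\le c\sqrt{a_1a_2}$, the least possible error is therefore $\exp(-\Theta(a_1^2a_2^2/L^4))$.

### 5.2 Higher Dimensions

Let $t=l\ge2$, $a_l=1$ and $a_1=M$. The two extreme spectra give the following values.

| Spectrum | Brenier limit | $\Lambda$ | Volume bound $\Lambda_1$ |
|---|---|---|---|
| $(M,1,\dots,1)$ | $1$ | $M^{1/(2l-1)}$ | $M^{1/l}$ |
| $(M,\dots,M,1)$ | $1$ | $M^{(l-1)/(l+1)}$ | $M^{(l-1)/l}$ |

Since $\Lambda$ increases with each $a_j$, its value for any other spectrum lies between these two. In fixed dimension, Brenier maps thus lose a power of $M$ on every ill-conditioned Gaussian.

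## 6 Conclusion

For Gaussian data, the inverse Lipschitz constant can be raised to the order of $\Lambda$, and no further, without losing the fit. Reaching this order on ill-conditioned data requires nonlinear decoders that are not strongly monotone. The optimal dependence on the dimension and the exact limit for two Brenier maps remain open.

## Appendix A. Proof of Theorems and Propositions

Besides textbook facts about Gaussians and entropy, we use four classical results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^t$ to $\mathbb R^l$ extends to $\mathbb R^t$ with the same constant. Thus an $L$-inverse Lipschitz map has a $1/L$-Lipschitz left inverse on $\mathbb R^t$.
- **Prékopa's theorem.** A convolution of log-concave densities is log-concave.
- **Caffarelli's theorem in dimension one.** If $e^{-U}$ is a probability density on an interval and $U''\ge\lambda>0$, then the increasing map carrying $\gamma_1$ to it is $\lambda^{-1/2}$-Lipschitz.
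- **The disc theorem** (Palais, 1960; Hirsch, 1976, Chapter 8, Theorem 3.1). An orientation-preserving embedding of a closed ball of $\mathbb R^l$ into $\mathbb R^l$ extends to a diffeomorphism that is the identity outside a compact set.

Scaling the data space scales $L$, $\sigma$, the $a_j$ and $\Lambda_s$ equally. We also use
$$\psi_s(\lambda a)\ge\lambda\psi_s(a)\qquad(\lambda\ge1). \tag{3}$$

### A.1 Proof of Proposition 3.4

We begin with a compactness lemma. Its second part is a standard argument; compare Neeman (2022).

**Lemma A.1.** *Let $\Sigma$ be any covariance matrix. Suppose that the $f_n$ are $L$-inverse Lipschitz, with $L>0$, and that $P_{f_n}\to N(0,\Sigma+\sigma^2I_t)$ in total variation. Then $(f_n)_\#\gamma_l\to N(0,\Sigma)$ weakly, and some $1/L$-Lipschitz map carries $N(0,\Sigma)$ to $\gamma_l$.*

*Proof.* Dividing the characteristic functions by that of the noise gives weak convergence.

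Let $g_n$ be a $1/L$-Lipschitz left inverse of $f_n$. By tightness, there are points $z_n$ such that both $z_n$ and $f_n(z_n)$ stay bounded. Hence $g_n(0)$ is bounded, and a subsequence of $g_n$ converges locally uniformly to a $1/L$-Lipschitz map $g$. Tightness lets us pass to the limit in $(g_n)_\#(f_n)_\#\gamma_l=\gamma_l$. ∎

*Proof of Proposition 3.4.* The decoder $\Sigma^{1/2}z$ handles $L\le a_l$.

Conversely, let $f$ be $L$-strongly monotone, and let $v$ be a unit eigenvector of $\Sigma$ for $a_l^2$. On each line parallel to $v$, the function $\langle v,f\rangle$ increases with slope at least $L$. On that line, the preimage of an interval $I$ of length $2h$ lies in an interval of length $2h/L$. Therefore, with $Z\sim\gamma_l$ and $\zeta\sim\gamma_1$,
$$\Pr(\langle v,f(Z)\rangle\in I)\le\Pr(L|\zeta|\le h). \tag{4}$$
If the error tends to zero, Lemma A.1 gives $\Pr(a_l|\zeta|<h)\le\Pr(L|\zeta|\le h)$. Hence $L\le a_l$.

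Inequality (4) remains true after adding independent noise. Take $I=[-h,h]$ with $h=2\sqrt{a_l^2+\sigma^2}\le2\sqrt2\,a_l$. An error of at most $1/e$ gives $0.95-1/e\le2h/(\sqrt{2\pi}L)$, so $L\le4a_l$. ∎

### A.2 Proof of Theorem 3.5(a)

Restrict $g$ to the range of $\Sigma$, rotate and rescale. We may then assume that $g$ is 1-Lipschitz and that $\Sigma=A^2$, where $A=\operatorname{diag}(a_1,\dots,a_t)$ and $a_1\ge\dots\ge a_t>0$. We must show that $\Lambda\ge1/2$.

Put $G(\xi)=g(A\xi)$. Then $G_\#\gamma_t=\gamma_l$, and $\|DG\,v\|\le\|Av\|$ almost everywhere. For $R>1$ and $\beta=1-R^{-2}$, define
$$d\nu=R^{-l}e^{\beta\|G\|^2/2}\,d\gamma_t.$$
This is a probability measure under which $G\sim N(0,R^2I_l)$. Its relative entropy is
$$\mathrm{KL}(\nu\|\gamma_t)=\beta lR^2/2-l\log R.$$
Expectations below are taken under $\nu$, and $o(1)$ refers to $R\to\infty$.

**Two moment bounds.** Apply the inequality $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\gamma_t)+\log\int e^h\,d\gamma_t$ to $h=\beta\|\xi\|^2/2$. This gives
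$$\mathbb E\|\xi\|^2\le lR^2+2\beta^{-1}(t-l)\log R. \tag{5}$$

Next, integrate by parts against the vector field $A^{-2}\xi$. This is justified because the density of $\nu$ is locally Lipschitz, $DG$ is bounded, and $\xi$ and $G$ have finite second moments. We obtain
$$\mathbb E\|A^{-1}\xi\|^2=\operatorname{tr}A^{-2}+\beta\,\mathbb E\langle G,DG\,A^{-2}\xi\rangle\le\operatorname{tr}A^{-2}+\tfrac12\mathbb E\|G\|^2+\tfrac12\mathbb E\|A^{-1}\xi\|^2.$$
Hence
$$\mathbb E\|A^{-1}\xi\|^2\le lR^2+2\operatorname{tr}A^{-2}. \tag{6}$$

Set $X=A\xi/R$ and $b_j=a_j^2/\sqrt{1+a_j^2}$. The $b_j$ are non-increasing, and $b_j\le\psi_\infty(a_j)$. Define
$$u=\frac1l\sum_{j\le l}\frac{\mathbb EX_j^2}{b_j^2},\qquad u'=\frac1l\sum_{j>l}\frac{\mathbb EX_j^2}{b_j^2}.$$
Since $X_j^2/b_j^2=(1+a_j^{-2})\xi_j^2/R^2$, adding (5) and (6) gives $u+u'\le2+o(1)$.

**An information bound.** The vector $Y=g(RX)/R$ has law $\gamma_l$ and is a 1-Lipschitz function of $X$. With an independent $N\sim\gamma_l$, set
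$$\tilde X=(X_1,\dots,X_l)+b_lN,\qquad \hat Y=g(R\tilde X,0)/R.$$
Then
$$\mathbb E\|Y-\hat Y\|^2\le lb_l^2+\sum_{j>l}\mathbb EX_j^2\le lb_l^2(1+u').$$
Data processing and the Gaussian rate–distortion bound give
$$I(X;\tilde X)\ge I(Y;\hat Y)\ge-\frac l2\log\big(b_l^2(1+u')\big).$$
On the other hand, the Gaussian channel bound, the inequalities $b_j\ge b_l$ for $j\le l$, and Jensen's inequality give
$$I(X;\tilde X)\le\frac12\sum_{j\le l}\log\Big(1+\frac{\mathbb EX_j^2}{b_l^2}\Big)\le\sum_{j\le l}\log\frac{b_j}{b_l}+\frac l2\log(1+u).$$

We have $(1+u)(1+u')\le4+o(1)$. Comparing the two bounds and letting $R\to\infty$ yields $\prod_{j\le l}(2b_j)\ge1$. By (3), $\prod_{j\le l}\psi_\infty(2a_j)\ge1$, which means that $\Lambda\ge1/2$. ∎

### A.3 Proof of Lemma 4.1, Proposition 4.3 and Theorem 3.5(b)

*Proof of Lemma 4.1.* We use induction on $d$. If all $w_k\ge1$, the standard basis works, and this covers $d=1$. Otherwise $d\ge2$. Since $4^{d-1}\ge2^d$, there is an index $i$ with $w_i\ge2>w_{i+1}$.

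Replace these two terms by the single term $w_iw_{i+1}/4$. The shorter list satisfies the hypotheses, so it yields a basis $n_1,\dots,n_{d-1}$ of $\mathbb Z^{d-1}\times\{0\}$. Put
$$x=\|n_i^*\|\le w_iw_{i+1}/4\le w_i/2,\qquad h=\lfloor w_i/2\rfloor\ge w_i/4.$$
Consider the following basis of $\mathbb Z^d$:
$$n_1,\dots,n_{i-1},\ \ n_i+he_d,\ \ e_d,\ \ n_{i+1},\dots,n_{d-1}.$$
Its two new Gram–Schmidt lengths are $\sqrt{x^2+h^2}\le w_i$ and $x/\sqrt{x^2+h^2}\le x/h\le w_{i+1}$. The other lengths are unchanged. ∎

**Lemma A.2.** *The spiral map is an embedding and preserves $\gamma_l$.*

*Proof.* We follow the three steps of Definition 4.2.

*Step 1.* Put $u_k=(\tau_k-\tau_{k-1})/\delta_k\in(0,1)$. Consider the probability density $q(\tau_1+\sum_{k\ge2}\delta_ku_k)$ on $\mathbb R\times(0,1)^{l-1}$. Its first marginal is $q_1$. The conditional density of $u_k$ given the preceding variables is proportional to $q_k(\tau_{k-1}+\delta_ku_k)$.

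Step 1 is therefore the conditional quantile map for this density. It is a diffeomorphism from $\mathbb R^l$ onto $\mathbb R\times(0,1)^{l-1}$. Replacing $\tau_1$ by $\tau_l$ is a shear. So under $\gamma_l$, the variable $\tau_l$ has density $q$, and $(u_2,\dots,u_l)$ is uniform and independent of it.

*Step 2.* Substituting $\tau_k=\tau_l-\sum_{j>k}\delta_ju_j$ gives
$$\alpha=\tau_l\sum_{k<l}\frac{n_k^*}{\delta_{k+1}}-\sum_{k<l}u_{k+1}c_k,\qquad c_k=n_k^*+\sum_{i<k}\frac{\delta_{k+1}}{\delta_{i+1}}n_i^*.$$
In the lattice basis $(n_k)$, the matrix of $(c_k)$ is triangular with unit diagonal. Given $\tau_l$ and $\alpha$ modulo $\mathbb Z^{l-1}$, back substitution recovers $u_l,u_{l-1},\dots,u_2\in(0,1)$ uniquely.

For fixed $\tau_l$, the map $u\mapsto\alpha$ is thus injective with Jacobian $\pm1$, and both the cube and the torus have volume one. So $\alpha$ is uniform and independent of $\tau_l$, and $\xi\mapsto(y_1,\alpha)$ is an embedding.

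*Step 3.* The map $T$ is a diffeomorphism onto $(0,\infty)$ that carries $\gamma_1$ to the density $\rho e^{-\rho^2/2}$. Each map $(y_k,\alpha_k)\mapsto(z_k,y_{k+1})$ is therefore an embedding. It turns a normal variable and an independent uniform angle into two independent standard normal variables. Induction on $k$ finishes the proof. ∎

**Lemma A.3.** *Fix $\xi$ and write $r=r(\tau_l)$. Then $r\le\kappa+2(1+|\xi_1|)$. Regarding $\tau_k$ as a function of $(\tau_{k-1},\xi_k)$ for $k\ge2$, we have*
$$\text{(i)}\ \ 0\le r\frac{d\tau_1}{d\xi_1}\le C,\qquad \text{(ii)}\ \ 0\le\frac{\partial\tau_k}{\partial\tau_{k-1}}\le1,\qquad \text{(iii)}\ \ 0\le r\frac{\partial\tau_k}{\partial\xi_k}\le6\min\{\sqrt{\delta_k},\,\delta_kr\}.$$

*Proof.* Nonnegativity is clear from the definitions. Let $\Delta=\sum_{k\ge2}\delta_k\le l/\kappa^2$, and let $J=[\tau_1,\tau_1+\Delta]$. This interval contains every $\tau_k$.

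The function $\log r(\tau)$ is 1-Lipschitz, the function $\log(1+|y(\tau)|)$ is $\kappa$-Lipschitz, and $\kappa\Delta\le1/6$. Hence both $r(\tau)^2$ and $1+|y(\tau)|$ vary on $J$ by a factor of at most 2.

With $S=\sum_{k\ge2}\delta_kU_k$, we have $\Phi(\xi_1)=\mathbb E\,\Phi(y(\tau_1+S))$. So $\xi_1\in y(J)$. As $r\le\kappa+|y(\tau_l)|$, the bound on $r$ follows.

(i) Suppose that $\xi_1\ge0$. Then $y\ge-1$ on $J$. Indeed, if $y$ takes a negative value there, it also takes the value zero, so $1+|y|\le2$ throughout.

For $y\ge-1$, the Mills ratio estimate gives $\varphi(y)\asymp(1+|y|)(1-\Phi(y))$ with universal constants. Therefore
$$q_1(\tau_1)\ge c\,r\,(1+\xi_1)\,\mathbb E[1-\Phi(y(\tau_1+S))]=c\,r\,(1+\xi_1)(1-\Phi(\xi_1))\ge c'r\,\varphi(\xi_1).$$
Since $d\tau_1/d\xi_1=\varphi(\xi_1)/q_1(\tau_1)$, this proves (i). For $\xi_1\le0$, use $\Phi$ in place of $1-\Phi$.

(ii) The function $V=-\log q$ is even and satisfies
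$$V'(\tau)=\kappa^2\sinh\tau\cosh\tau-\tanh\tau,\qquad V''\ge\kappa^2-1>0.$$
By Prékopa's theorem, $q_k$ is log-concave. So $q_k\circ Q_k^{-1}$ is concave, because its derivative is $(\log q_k)'\circ Q_k^{-1}$. Differentiating (2) and using this concavity gives
$$q_k(\tau_k)\frac{\partial\tau_k}{\partial\tau_{k-1}}=(1-\Phi(\xi_k))\,q_k(\tau_{k-1})+\Phi(\xi_k)\,q_k(\tau_{k-1}+\delta_k)\le q_k(\tau_k).$$

(iii) Write $\delta=\delta_k$, and first suppose that $\tau_l\ge0$. Then $J\subset[-\Delta,\infty)$. On this half-line,
$$V'\ge y^2/2-\kappa^2/4.$$
To see this for $\tau\ge0$, use $V'\ge(\kappa^2-1)\sinh^2\tau\ge y^2/2$. On $[-\Delta,0]$, use $y^2\le1$ and $V'\ge-2\kappa^2\Delta\ge-\kappa^2/36$.

Since $\delta\kappa^2\le1$ and $r(\tau)^2=\kappa^2+y(\tau)^2$, it follows that on $J$,
$$1+2\delta V'(\tau)\ge\frac12+\delta y(\tau)^2\ge\frac{1+\delta r(\tau)^2}4\ge\frac{1+\delta r^2}8. \tag{7}$$

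The conditional density of $u_k$ is proportional to $e^{-W}$ on $(0,1)$, where $W(u)=-\log q_k(\tau_{k-1}+\delta u)$ is convex. By the definition of $q_k$, the derivative $W'(u)$ is a weighted average of values of $\delta V'$ on $J$. So (7) gives $1+2W'\ge(1+\delta r^2)/8$.

The variable $v=\sqrt{u_k}\in(0,1)$ has density proportional to $\exp(-W(v^2)+\log v)$, and
$$\big(W(v^2)-\log v\big)''=2W'(v^2)+4v^2W''(v^2)+v^{-2}\ge\frac{1+\delta r^2}8.$$
Caffarelli's theorem gives $\partial v/\partial\xi_k\le\sqrt{8/(1+\delta r^2)}$. As $\tau_k=\tau_{k-1}+\delta v^2$, we obtain
$$r\frac{\partial\tau_k}{\partial\xi_k}\le\frac{6\delta r}{\sqrt{1+\delta r^2}},$$
which implies (iii). If $\tau_l\le0$, then (7) holds with $-V'$ in place of $V'$. The same argument then applies to $1-u_k$ as a function of $-\xi_k$. ∎

*Proof of Proposition 4.3.* By Lemma A.2, only the derivative bound remains. If $|\xi_1|\le\kappa s$, then $r\le4\kappa s$. There are two cases for each $k\ge2$:

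- If $a_k\ge1/s$, then $\sqrt{\delta_k}=\min\{a_k,1\}/\kappa$.
- If $a_k<1/s$, then $\delta_kr=a_kr/(s\kappa^2)\le4a_k/\kappa$.

In both cases, $r\,\partial\tau_k/\partial\xi_k\le24\min\{a_k,1\}/\kappa$.

Let a dot denote the derivative in the direction $v$. Lemma A.3 and the chain rule give
$$r|\dot\tau_k|\le C|v_1|+\frac{24}\kappa\sum_{j=2}^k\min\{a_j,1\}|v_j|.$$
We have $m_k\le a_1$, and $m_k\min\{a_j,1\}\le a_j$ for $j\le k$. The Cauchy–Schwarz inequality therefore gives
$$m_k\,r|\dot\tau_k|\le C\|Av\|\qquad(1\le k\le l).$$
In particular, $|\dot y_1|=r|\dot\tau_l|\le C\|Av\|$. The vectors $n_k^*$ are orthogonal, and $\|n_k^*\|/\delta_{k+1}\le4\kappa^2m_k$. Hence
$$r\|\dot\alpha\|\le C\kappa^2\sqrt l\,\|Av\|.$$

Caffarelli's theorem gives $0<T'\le1$, and $T(0)<2$. By induction, $T(y_k)\le|y_1|+2k\le2r$. In polar coordinates,
$$\dot z_k^2+\dot y_{k+1}^2=T'(y_k)^2\dot y_k^2+4\pi^2T(y_k)^2\dot\alpha_k^2\le\dot y_k^2+16\pi^2r^2\dot\alpha_k^2.$$
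Summing over $k$ yields
$$\|\dot z\|^2\le\dot y_1^2+16\pi^2r^2\|\dot\alpha\|^2\le Cl^5\|Av\|^2.\qquad∎$$

*Proof of Theorem 3.5(b).* Rescale so that $\Lambda=1$, and project onto the top $l$ eigenvectors of $\Sigma$. For $l=1$ this is already the required map. For $l\ge2$, follow it by $x\mapsto G(A^{-1}x)$ with $s=\infty$, and apply Proposition 4.3. ∎

### A.4 Proof of Lemma 4.4 and Theorem 3.7

*Proof of Lemma 4.4.* Apply the disc theorem in coordinates in which $E$ is a ball, composing $g$ with a reflection if necessary. We get a diffeomorphism $H$ that equals $g$ on $3E$ and is linear outside a compact set. In particular, $M=\sup\|DH\|$ is finite.

Let $\Pi$ be the nearest-point projection onto $2E$. Its differential is symmetric and lies between $0$ and $I$ almost everywhere. If $k_0>0$ is the least principal curvature of $\partial(2E)$, then outside $2E$,
$$\|D\Pi(x)\|\le\big(1+k_0\operatorname{dist}(x,2E)\big)^{-1}.$$
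Convolve $\Pi$ with a smooth even probability density supported in $E$. The result $\tilde\Pi$ is the identity on $E$ and takes values in $2E$. Moreover, $0\preceq D\tilde\Pi\preceq I$, and $D\tilde\Pi\to0$ at infinity.

For $0<\eta<1$, let $S(x)=(1-\eta)\tilde\Pi(x)+\eta x$. Since $\eta I\preceq DS\preceq I$, this is a diffeomorphism of $\mathbb R^l$, and it fixes $E$ pointwise. We bound $D(H\circ S)$ in two cases.

- If $S(x)\in3E$, then $\|D(H\circ S)(x)\|\le K$.
- Otherwise $\eta x\notin E$, so $\|DS(x)\|\le\eta+\sup_{x'\notin E/\eta}\|D\tilde\Pi(x')\|$. This is at most $K/M$ for small $\eta$.

Thus $H\circ S$ is the required map. ∎

*Proof of the lower bound in Theorem 3.7.* For $l=1$, use a linear decoder. For $l\ge2$, rescale so that $\Lambda_s=1$, and put
$$g(x)=G(A^{-1}x),\qquad E=\{x:\|A^{-1}x\|\le2ls\}.$$
Proposition 4.3 and Lemma 4.4 give a $Cl^{5/2}$-Lipschitz diffeomorphism that equals $g$ on $E$. Let $f$ be its inverse.

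If $X\sim N(0,A^2)$, then $Z=g(X)\sim\gamma_l$, and $f(Z)=X$ whenever $X\in E$. Since $2ls\ge\sqrt l+\sqrt2\,s$, Gaussian concentration gives $\Pr(X\notin E)\le e^{-s^2}=\varepsilon$. Finally, identify $\mathbb R^l$ isometrically with the range of $\Sigma$. Adding noise does not increase total variation. ∎

*Proof of the upper bound in Theorem 3.7.* Constants in this proof may depend on $t$. Diagonalize $\Sigma$, set $a_j=0$ for $j>l$, and rescale so that $f$ is 1-inverse Lipschitz with error at most $\varepsilon$. We must show that $\Lambda_s\ge c$. This is clear if $a_l\ge1$. Otherwise, by (3), it suffices to prove
$$\prod_{j\le l}\psi_s(a_j)\ge c. \tag{8}$$
Replacing $s$ by $\min\{s,1/a_l\}$ does not change this product. We may therefore assume that
$$s\ge1,\qquad \varepsilon\le e^{-s^2},\qquad s\sigma\le sa_l\le1.$$

**A truncated weight.** Let $g$ be a 1-Lipschitz left inverse of $f$. Couple $X\sim P^*$ with $(Z,N)\sim\gamma_l\otimes\gamma_t$ so that the event $\mathcal C=\{X=f(Z)+\sigma N\}$ has probability at least $1-\varepsilon$. Put
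$$w(z)=e^{\min\{\|z\|^2,s^2\}/2},\qquad \bar w=\mathbb Ew(Z),\qquad \omega=w(g(X)).$$
Then $\bar w\ge1$, and integrating over the ball of radius $s$ gives $\bar w\ge cs^l$.

The function $\log w$ is $s$-Lipschitz, and $\|g(X)-Z\|\le\sigma\|N\|$ on $\mathcal C$. Hence on $\mathcal C$,
$$e^{-\|N\|}\le\omega/w(Z)\le e^{\|N\|}. \tag{9}$$
Consequently, $1\le\mathbb E\omega\le\bar w\,\mathbb Ee^{\|N\|}+\varepsilon e^{s^2/2}\le C\bar w$.

**Moment bounds.** Write $X_j=d_j\xi_j$, where $d_j^2=a_j^2+\sigma^2$ and $\xi\sim\gamma_t$. Gaussian integration by parts gives
$$\mathbb E[\omega\xi_j^2]\le\mathbb E\omega+sd_j\,\mathbb E[\omega|\xi_j|],$$
so $\mathbb E[\omega\xi_j^2]\le(2+s^2d_j^2)\,\mathbb E\omega$. We also have
$$\mathbb E[\omega\xi_j^2]\le4s^2\,\mathbb E\omega+e^{s^2/2}\,\mathbb E[\xi_j^2;|\xi_j|>2s]\le Cs^2\,\mathbb E\omega.$$
Set $h_j=s\psi_s(a_j)=a_j\min\{s,\max\{sa_j,1\}\}$ for $j\le l$, and $h_j=a_l$ for $j>l$. Every $h_j$ is at least $a_l$. Since $\sigma\le a_l$ and $sa_l\le1$, the two estimates give
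$$\mathbb E[\omega X_j^2]\le C\bar w\,h_j^2\qquad(1\le j\le t). \tag{10}$$

**A covering argument.** Let $\Omega=\mathcal C\cap\{\|N\|\le4\sqrt t\}$. By the independence of $Z$ and $N$,
$$\mathbb E[w(Z);\Omega]\ge\tfrac{15}{16}\bar w-e^{-s^2/2}\ge\bar w/4.$$
Let $B=\prod_{j\le t}[-Rh_j,Rh_j]$. By (9), (10) and Markov's inequality, we can choose $R=R(t)\ge1$ so that
$$\mathbb E[w(Z);\Omega\cap\{X\in B\}]\ge\bar w/8.$$

On this event, $Z$ lies within distance $4\sqrt t\,a_l$ of $g(B)$. The box $B$ is covered by $C\prod_{j\le l}(h_j/a_l)$ balls of radius $a_l$, and so is $g(B)$. That neighborhood of $g(B)$ therefore has volume at most $C\prod_{j\le l}h_j$.

The product of $w$ and the density of $\gamma_l$ is at most one everywhere. Hence
$$cs^l\le\bar w/8\le C\prod_{j\le l}h_j=Cs^l\prod_{j\le l}\psi_s(a_j),$$
which is (8). ∎

### A.5 Proof of Theorem 3.6 and Corollary 3.8

*Proof of Theorem 3.6.* The lower bound follows from that of Theorem 3.7, since $\Lambda_s\ge\Lambda$. If $0<L<L^*$, Lemma A.1 gives a $1/L$-Lipschitz map carrying $N(0,\Sigma)$ to $\gamma_l$. Theorem 3.5(a) then gives $L\le2\Lambda$. ∎

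*Proof of Corollary 3.8.* The first $l$ coordinates of $y\mapsto f^{(2)}(y,0)$ form an $L_2$-strongly monotone map. So the first $l$ coordinates of $f$ form an $L_1L_2$-inverse Lipschitz decoder from $\mathbb R^l$ to $\mathbb R^l$. These decoders fit $N(0,\Sigma'+\sigma^2I_l)$ with vanishing error.

By Lemma A.1, a $1/(L_1L_2)$-Lipschitz map carries $N(0,\Sigma')$ to $\gamma_l$. A Lipschitz image of a proper subspace of $\mathbb R^l$ has Lebesgue measure zero, so $\Sigma'$ is invertible. Theorem 3.5(a) gives $L_1L_2\le2\Lambda(\Sigma')$. ∎
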